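# THE ORDER OF THE PROJECTIONS IN THE SEED CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The seed method for a symmetric positive definite system $AX=B$ runs conjugate gradients (CG) on one right-hand side and projects the other residuals along each direction vector as it appears. Chan and Wan showed that, in exact arithmetic, this removes extreme eigenvector components and speeds up the next solve. In that setting the projections commute. We ask whether their order matters in the presence of rounding errors, and show that it does. Let $\varepsilon$ bound the local errors of $m$ CG steps, with $m^4\varepsilon$ small. Suppose the projections are applied from last to first, without reorthogonalization. Then the component belonging to any simple eigenvalue present in the seed falls exponentially to $O(m^3\varepsilon)$, with a constant depending on the eigenvalue and the seed. A finite precision superconvergence theorem follows. For the usual order we prove lower bounds, with explicit factors depending on the data, when the smallest eigenvalue is simple and the only error is a sufficiently small one in the first step length. In one family of examples the usual order lets the lowest component return to order $\log^{-3/2}(1/\varepsilon)$, while the reverse order keeps it at $O(\varepsilon\log^{11}(1/\varepsilon))$.

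**Key words.** multiple right-hand sides, seed method, conjugate gradient method, deflation, loss of orthogonality, rounding errors

**AMS subject classifications.** 65F10, 65G50

**1. Introduction.** Let $A$ be a real symmetric positive definite matrix of order $n$, and suppose that

$$AX=B$$

is to be solved for $N$ right-hand sides. Parlett [14] and Saad [15] proposed solving one system, the seed, and reusing its Krylov subspace in a Galerkin projection for the others. In the implementation of Smith, Peterson, and Mittra [16], this projection is a sequence of one-dimensional projections, one for each CG direction vector. Chan and Wan [3, Theorem 3.4] explained why the next system then converges unusually fast. The projection nearly removes the lowest eigenvector components, so CG initially sees a reduced condition number. Their analysis assumes exact arithmetic.

In floating-point arithmetic the effect is unreliable. Abdel-Rehim, Morgan, and Wilcox [1] report an example in which the second system takes 270 steps after a seed run of 600 steps, but 471 after a run of 800. The removed components grow back and oscillate. They cure this by storing and reorthogonalizing the Lanczos vectors, and they leave open why rounding harms the other systems more than the seed. Seeding remains in use, for instance in [8].

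With exact direction vectors the one-dimensional projections commute, so there has been no reason to ask in which order they should be applied. We ask this question for the computed directions. The answer is that, for removing eigenvectors, they should be applied in the order opposite to the one in which they were generated. Under a smallness condition on the errors, we prove that this backward sweep removes the components of separated simple eigenvalues that are present in the seed. It needs no reorthogonalization, and no assumption is made on how much conjugacy has been lost. We know of no earlier guarantee of this kind for a seed method. The price is that the directions must be stored or regenerated. We also prove that a single perturbed step length can defeat the usual forward sweep.

The reason is that the product $Z$ of the projections, taken in the usual order, is no longer symmetric. It still nearly annihilates a converged eigenvector $z$ and the solution of the seed system. Removing $z$ from another residual, however, requires $z^TZ$ to be small rather than $Zz$. Reversing the order transposes $Z$.

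The closest earlier work is that of Paige. We use his relation for the loss of orthogonality [11]. In [12, 13] the product of the projectors along the computed Lanczos vectors appears as a block of an augmented orthogonal matrix, and its decrease on an eigenvector measures convergence. We borrow this idea too. The passage from a perturbed recurrence to bounded polynomials follows [5, 10]; see also [4, 6]. Applying Gram–Schmidt projections in reverse is familiar from least squares problems [2]. What is added here is an explicit rate for the product along the CG directions, its use in transposed form for seeding, and the proof that the untransposed form can fail.

Section 2 describes the two sweeps and the error model. Sections 3 and 4 analyze the backward and the forward sweep, respectively. Section 5 works out two examples, and section 6 concludes.

We scale $A$ so that its eigenvalues satisfy $0<\lambda_1\le\dots\le\lambda_n\le1$, with orthonormal eigenvectors $z_k$. We put

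$$S=A^{1/2},\qquad \kappa=1/\lambda_1,\qquad g_k=\min_{i\ne k}\big|\sqrt{\lambda_i}-\sqrt{\lambda_k}\big|.$$

The maximum modulus of a polynomial $\psi$ on $[-1,1]$ is $\|\psi\|$, and $T_d$ is the Chebyshev polynomial of degree $d$. Coordinate vectors $e_j$ are numbered from zero. Residuals are always the recursively updated ones; their drift from the true residuals is not treated here.

**2. Forward and backward sweeps.** Let $b$ be the seed, and let $x$ and $r$ be the approximate solution and residual of any other system.

```
Seed run:  r_0 = p_0 = b
  for i = 0, ..., m-1
    sigma_i = (r_i' r_i) / (p_i' A p_i)
    r_{i+1} = r_i - sigma_i A p_i
    p_{i+1} = r_{i+1} + (r_{i+1}' r_{i+1}) / (r_i' r_i) p_i

Projection i:
    eta = (p_i' r) / (p_i' A p_i);   x = x + eta p_i;   r = r - eta A p_i

Forward sweep:   projections 0, 1, ..., m-1
Backward sweep:  projections m-1, ..., 1, 0
```

From now on $r_i$ and $p_i$ are the computed vectors, which we assume to be nonzero. Define

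$$y_{2i}=(-1)^i\frac{r_i}{\|r_i\|},\qquad y_{2i+1}=q_i=(-1)^i\frac{Sp_i}{\|p_i\|_A},\qquad \gamma_{2i}=\frac{\|p_i\|_A}{\|r_i\|},\qquad \gamma_{2i+1}=\gamma_{2i}\frac{\|r_{i+1}\|}{\|r_i\|},$$

with $\gamma_{-1}=0$. The $y_j$ are unit vectors. Define the local errors $\varphi_j$ by

$$Sy_j=\gamma_{j-1}y_{j-1}+\gamma_jy_{j+1}+\varphi_j,\qquad 0\le j<2m. \tag{1}$$

When $\varphi_j=0$, this is the residual update for odd $j$ and the direction update for even $j$.

For a nonseed system we work with $\xi=S^{-1}r$, whose norm $\|r\|_{A^{-1}}$ measures the error in the $A$-norm. Projection $i$ multiplies $\xi$ by $Q_i=I-q_iq_i^T$. Hence the forward sweep multiplies it by

$$Z_m=Q_{m-1}\cdots Q_1Q_0,$$

and the backward sweep by $Z_m^T$. Our error model consists of two assumptions.

* **(E1)** $\|\varphi_j\|\le\varepsilon$ for all $j$.
* **(E2)** A computed projection turns $\xi$ into a vector within $\varepsilon\|\xi\|$ of $Q_i\xi$.

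LEMMA 2.1. *Suppose that $Ap$, $x^Ty$, and $x+\alpha y$ are computed with errors at most $\mu\|p\|$, $\mu\|x\|\|y\|$, and $\mu(\|x\|+|\alpha|\|y\|)$, and quotients with relative error at most $\mu$. There is an absolute constant $C$ such that* (E1) *and* (E2) *hold with $\varepsilon=C\kappa\mu$, provided that $6m\varepsilon\le1$.*

*Proof.* Since $\|p\|^2\le\kappa\|p\|_A^2$, the computed $\sigma_i$ is $\gamma_{2i}^{-2}(1+O(\kappa\mu))$. Thus $r_{i+1}=r_i-\gamma_{2i}^{-2}Ap_i+f$, where $\|f\|=O(\mu)(\|r_i\|+\kappa\gamma_{2i}^{-2}\|p_i\|_A)$. It follows that

$$\|\varphi_{2i+1}\|=\gamma_{2i}^2\|f\|/\|p_i\|_A=O(\mu)(\gamma_{2i}+\kappa).$$

The direction update similarly gives $\|\varphi_{2i}\|=O(\mu)(1+\sqrt\kappa\,\gamma_{2i-1})$. So $\|\varphi_j\|\le\varepsilon$ whenever $\gamma_{j-1}\le2$.

Suppose that $\gamma_l\le2$ for all $l<j$. Then $\gamma_j\le4$ by (1). Take the inner product of the $l$th equation (1) with $\gamma_ly_{l+1}-\gamma_{l-1}y_{l-1}$ and sum over $l\le j$. The sum telescopes, and we obtain

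$$\gamma_j^2\le\gamma_j\,y_j^TSy_{j+1}+12m\varepsilon\le\gamma_j+2 .$$

Hence $\gamma_j\le2$, and (E1) follows by induction.

In a projection, the error in $\eta$ is $O(\kappa\mu)\|\xi\|/\|p_i\|_A$. The remaining errors in $r$ are $O(\mu)(\|r\|+|\eta|\|p_i\|)=O(\sqrt\kappa\,\mu)\|\xi\|$. Since $\|S^{-1}\|=\sqrt\kappa$, (E2) follows. $\square$

Barring underflow and overflow, standard floating-point arithmetic satisfies the hypothesis with $\mu$ equal to $O(n^{3/2})$ units of roundoff.

*Remark.* The two sweeps use the same number of operations, but the backward one needs the directions in reverse. Instead of storing them all, one can save $(r_i,p_i)$ every $\lceil\sqrt m\rceil$ steps and regenerate one segment at a time. With reproducible arithmetic this takes $O(\sqrt m)$ vectors and $m$ extra products with $A$, shared by all right-hand sides. Griewank's recursive scheme [7] takes $O(\log m)$ vectors and $O(m\log m)$ products.

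**3. Analysis of the backward sweep.** In this section and the next we put $K=2m$ and assume (E1) together with

$$8K^4\varepsilon=128\,m^4\varepsilon\le1 . \tag{2}$$

**3.1. The perturbed Lanczos relations.** Let

$$H=\begin{pmatrix}0&S\\S&0\end{pmatrix}.$$

For even $j$ put $v_j=(y_j,0)$ and $f_j=(0,\varphi_j)$. For odd $j$ put $v_j=(0,y_j)$ and $f_j=(\varphi_j,0)$. With $V=[v_0\cdots v_{K-1}]$ and $\Phi=[f_0\cdots f_{K-1}]$, equation (1) becomes

$$HV=VJ+\gamma_{K-1}v_Ke_{K-1}^T+\Phi. \tag{3}$$

Here $J$ is symmetric tridiagonal, with zero diagonal and off-diagonal entries $\gamma_0,\dots,\gamma_{K-2}$. Write

$$V^TV=I+U+U^T,\qquad R=(I+U)^{-1},$$

where $U$ is strictly upper triangular. The matrix $U$ need not be small, but its first superdiagonal is exactly zero. The following lemma is essentially due to Paige [11, 12]. We include a proof for our setting.

LEMMA 3.1. *Let $u=V^Tv_K$, and let $E$ be the strictly upper triangular part of $V^T\Phi-\Phi^TV$. Then*

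$$JU-UJ=\gamma_{K-1}ue_{K-1}^T+E,\qquad \|E\|_F\le K\varepsilon, \tag{4}$$

*and the same identity holds with any smaller order in place of $K$. Moreover, $\|J\|\le1+1/(2K^2)$.*

*Proof.* By (3),

$$V^THV=(I+U+U^T)J+\gamma_{K-1}ue_{K-1}^T+V^T\Phi .$$

Equate this matrix with its transpose. Both $JU-UJ$ and $ue_{K-1}^T$ are strictly upper triangular, so the strictly upper part of the equation is the identity in (4). By parity, $E$ has at most $K^2/4$ nonzero entries, and each is at most $2\varepsilon$ in modulus.

Substituting (4) gives $V^THV=J+U^TJ+JU+\Xi$, where $\Xi=V^T\Phi-E$ has entries at most $\varepsilon$ in modulus. With $\Lambda=I-J$ we therefore have

$$0\preceq V^T(I-H)V=(I+U)^T\Lambda(I+U)-U^T\Lambda U-\Xi .$$

Let $G=UR=I-R$. From $R^TV^TVR=I-G^TG$ we get $\|G\|\le1$ and $\|R\|\le2$. Congruence with $R$ now yields $\Lambda\succeq G^T\Lambda G-4K\varepsilon I$. Since $G^K=0$, iterating this inequality gives $\Lambda\succeq-4K^2\varepsilon I$. The spectrum of $J$ is symmetric about zero, so (2) completes the proof. $\square$

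LEMMA 3.2. *If $\deg\psi+j\le K-1$, then*

$$\|\psi(H)v_j-V\psi(J)e_j\|\le2K^3\varepsilon\|\psi\|, \tag{5}$$

$$\|\psi(J)Ue_j-U\psi(J)e_j\|\le2K^3\varepsilon\|\psi\|. \tag{6}$$

*Proof.* Markov's inequality and the extremal growth of $T_K$ give

$$|\psi'(t)|\le K^2\cosh(1)\|\psi\|\le2K^2\|\psi\|\qquad\text{for }|t|\le1+1/(2K^2).$$

Both (3) and (4) have the form $XW-WJ=D+ae_{K-1}^T$, with $X\in\{H,J\}$ and $\|D\|_F\le K\varepsilon$. For each power,

$$X^kW-WJ^k=\sum_{l<k}X^{k-1-l}(D+ae_{K-1}^T)J^l .$$

If $k+j\le K-1$, then $e_{K-1}^TJ^le_j=0$ for $l<k$, so $a$ contributes nothing to column $j$. In eigenbases of $X$ and $J$, the contribution of $D$ to $\psi(X)W-W\psi(J)$ is its entrywise product with divided differences of $\psi$. Its Frobenius norm is thus at most $2K^2\|\psi\|\|D\|_F$. $\square$

**3.2. Removal of eigenvector components.** We first show that $Z_m$ nearly annihilates the vectors that bounded polynomials generate from the seed.

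THEOREM 3.3. *Assume* (E1) *and* (2). *For every odd polynomial $\psi$ of degree less than $2m$,*

$$\|Z_m\psi(S)b\|\le32\,m^3\varepsilon\,\|\psi\|\,\|b\| .$$

*Proof.* Let $\hat Z=(I-v_{K-1}v_{K-1}^T)\cdots(I-v_0v_0^T)$. This matrix is block diagonal, with second block $Z_m$. Also $\psi(H)v_0=(0,\psi(S)b)/\|b\|$.

When $\hat Z$ is applied to a vector $x$, the successive projection coefficients solve the system with matrix $I+U^T$ and right-hand side $V^Tx$. Hence

$$\hat Z=I-VR^TV^T,\qquad \hat ZV=-VR^TU .$$

Since $RV^TVR^T=I-(RU)(RU)^T$, we have $\|VR^T\|\le1$. Therefore

$$\|\hat Z\psi(H)v_0\|\le\|\psi(H)v_0-V\psi(J)e_0\|+\|U\psi(J)e_0\| .$$

As $Ue_0=0$, (5) and (6) bound the right side by $4K^3\varepsilon\|\psi\|$. $\square$

This is a Galerkin condition for the backward sweep. Indeed, the residual $r'=SZ_m^T\xi$ satisfies $r'^T\chi(A)b=\xi^TZ_mS\chi(A)b$ for every polynomial $\chi$. To single out an eigenvector we use the classical Dolph–Chebyshev filter.

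LEMMA 3.4. *Let $g_k>0$, $d\ge0$, and $\delta=2e^{-2dg_k}$. There is a polynomial $\chi$ of degree at most $d$ such that*

$$|\chi|\le2\ \text{ on }[0,1],\qquad \chi(\lambda_k)\ge1-\delta,\qquad |\chi(\lambda_i)|\le2\delta\quad(i\ne k).$$

*Proof.* The function

$$D(\theta)=\frac{T_{2d}(\cos(\theta/2)/\cos g_k)}{T_{2d}(1/\cos g_k)}$$

is an even trigonometric polynomial of degree $d$. Its denominator is at least $1/\delta$, because $1/\cos g_k\ge\cosh g_k$. Thus $D(0)=1$, $|D|\le1$, and $D\ge-\delta$. Also $|D|\le\delta$ at distance $2g_k$ or more from $2\pi\mathbb Z$.

Write $t=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and let $\theta_i$ correspond to $\lambda_i$. Take $\chi(t)=D(\theta-\theta_k)+D(\theta+\theta_k)$. For $i\ne k$, both $\theta_i-\theta_k$ and $\theta_i+\theta_k$ are at distance at least $2g_k$ from $2\pi\mathbb Z$. $\square$

THEOREM 3.5. *Assume* (E1) *and* (2). *If $\lambda_k$ is simple and $z_k^Tb\ne0$, then*

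$$\|Z_mz_k\|\le\delta_k:=\big(6e^{-2(m-1)g_k}+64m^3\varepsilon\big)\frac{\|b\|}{\sqrt{\lambda_k}\,|z_k^Tb|}.$$

*Further, let $p_m,\dots,p_{M-1}$ be arbitrary nonzero vectors, where $m\le M\le1/\varepsilon$. If a backward sweep over $p_{M-1},\dots,p_0$ satisfies* (E2) *and turns $\xi$ into $\xi'$, then*

$$\|\xi'\|\le3\|\xi\|,\qquad |z_k^T\xi'|\le3\delta_k\|\xi\| .$$

*Proof.* Take $\chi$ from Lemma 3.4 with $d=m-1$, and let $\psi(s)=s\chi(s^2)$. The vector $\psi(S)b$ is within $2\delta\|b\|$ of $\chi(\lambda_k)\sqrt{\lambda_k}(z_k^Tb)z_k$. Theorem 3.3 gives

$$(1-\delta)\sqrt{\lambda_k}\,|z_k^Tb|\,\|Z_mz_k\|\le(2\delta+64m^3\varepsilon)\|b\| .$$

The first claim follows, since $\sqrt{\lambda_k}|z_k^Tb|\|Z_mz_k\|\le\|b\|$.

By (E2), every vector in the sweep has norm at most $(1+\varepsilon)^M\|\xi\|\le e\|\xi\|$. Let $\xi''$ be the vector that enters the last $m$ projections. Then $\|\xi'-Z_m^T\xi''\|\le2m\varepsilon\|\xi''\|$. Hence $|z_k^T\xi'|\le e(\delta_k+2m\varepsilon)\|\xi\|$, and $2m\varepsilon\le\delta_k/32$. $\square$

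Because the additional vectors are arbitrary, the bound survives a continuation of the seed run far beyond the range of (2). It also survives any projections from later seeds, provided that these are applied first. In particular, the backward sweep may simply be appended to the usual forward sweep. It then retains the reduction of $\|\xi\|$ already achieved for related right-hand sides, up to a factor $(1+\varepsilon)^m$.

**3.3. Rate of convergence of the next system.** We can now give a finite precision counterpart of [3, Theorem 3.4].

THEOREM 3.6. *Let the hypotheses of Theorem 3.5 hold for $k=1,\dots,l$, and let $\kappa_R=1/\lambda_{l+1}>1$. Apply the backward sweep to a residual $r$, and then run $i\ge1$ CG steps that satisfy* (E1), *where $128\,i^4\sqrt\kappa\,\varepsilon\le1$. The resulting residual $\tilde r_i$ satisfies*

$$\frac{\|\tilde r_i\|_{A^{-1}}}{\|r\|_{A^{-1}}}\le6\left(\frac{\sqrt{\kappa_R}-1}{\sqrt{\kappa_R}+1}\right)^i+3\Big(\sum_{k\le l}\delta_k^2\Big)^{1/2}+330\,i^4\sqrt\kappa\,\varepsilon .$$

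*Proof.* In this proof $y_j,\gamma_j,\varphi_j,Q_j$, and $Z_i$ belong to the new CG run, and $\xi_j=S^{-1}\tilde r_j$.

We first show that this run nearly performs a forward sweep on its own error. Let $\alpha_j=\gamma_jy_j^TS^{-1}y_{j+1}$, with $\alpha_{-1}=0$. Multiplying (1) by $y_j^TS^{-1}$ gives $|\alpha_{j-1}+\alpha_j-1|\le\sqrt\kappa\,\varepsilon$. Hence

$$|\alpha_{2j}-1|\le(2j+1)\sqrt\kappa\,\varepsilon\le\tfrac12\qquad(j<i).$$

With $t_j=(-1)^j\|\tilde r_j\|/\gamma_{2j}$, equation (1) and the definitions give

$$\xi_{j+1}=\xi_j-t_j(y_{2j+1}-S^{-1}\varphi_{2j+1}),\qquad y_{2j+1}^T\xi_j=t_j\alpha_{2j}.$$

So $|t_j|\le2\|\xi_j\|$ and $\|\xi_{j+1}-Q_j\xi_j\|\le4(j+1)\sqrt\kappa\,\varepsilon\|\xi_j\|$. Accumulating these errors, we find

$$\|\xi_i-Z_i\xi_0\|\le8i^2\sqrt\kappa\,\varepsilon\|\xi_0\|. \tag{7}$$

Let $P$ be the Chebyshev polynomial of degree $i$ for $[\lambda_{l+1},1]$, normalized by $P(0)=1$. Then $|P|\le1$ on $[0,1]$. By Bernstein's inequality, the odd polynomial $\psi(s)=(1-P(s^2))/s$ satisfies $\|\psi\|\le\pi i$. Since $\xi_0=P(A)\xi_0+\psi(S)\tilde r_0$ and $\|\tilde r_0\|\le\|\xi_0\|$, Theorem 3.3 gives

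$$\|Z_i\xi_0\|\le\|P(A)\xi_0\|+32\pi i^4\varepsilon\|\xi_0\| .$$

Bound the first $l$ components of $\xi_0$ and its norm by Theorem 3.5. Bound $P$ at the other eigenvalues by the Chebyshev estimate, and add (7). $\square$

The proof also shows why the seed itself tolerates rounding. By (7) its error is multiplied by the forward product, which is the side on which Theorem 3.3 applies.

**4. Analysis of the forward sweep.** Fix a simple eigenvalue $\lambda=\lambda_k$, and put

$$z=z_k,\qquad s=\sqrt\lambda,\qquad h=\min(g_k,2s),\qquad c_i=z^Tq_i .$$

After $i$ forward projections, the component of a nonseed error along $z$ is $z^TZ_i\xi$. Its maximum over unit vectors $\xi$ is $\|Z_i^Tz\|$. This is also its root mean square when $\xi$ is standard Gaussian. We have

$$Z_{i+1}^Tz=Z_i^Tz-c_iZ_i^Tq_i, \tag{8}$$

so we begin with lower bounds on the $c_i$.

**4.1. A conserved quantity.** Let $\hat z=(z,z)/\sqrt2$ and $a_j=\hat z^Tv_j$. The kernel of $H-sI$ is spanned by $\hat z$, and the pseudoinverse $\Gamma=(H-sI)^+$ has norm at most $1/h$. Define

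$$Y_j=\gamma_j(a_jv_{j+1}-a_{j+1}v_j),\qquad F_j=Y_j^T\Gamma Y_j+\gamma_ja_ja_{j+1},$$

with $Y_{-1}=0$ and $F_{-1}=0$. The form of $F_j$ is suggested by the integrals of the discrete Neumann system [9].

LEMMA 4.1. *Let $w_j=a_jf_j-(\hat z^Tf_j)v_j$. Then $\|w_j\|\le\varepsilon$ and*

$$F_j-F_{j-1}=-w_j^T(2\Gamma Y_{j-1}+a_jv_j)+w_j^T\Gamma w_j . \tag{9}$$

*Moreover, for $0\le i\le m-2$,*

$$c_i^2+c_{i+1}^2\ge\frac{h\lambda}{33}|F_{2i+1}|-\varepsilon^2 . \tag{10}$$

*Proof.* We have $f_j\perp v_j$, $a_j^2\le1/2$, and $(\hat z^Tf_j)^2\le\varepsilon^2/2$, so $\|w_j\|\le\varepsilon$. Both $w_j$ and $Y_j$ are orthogonal to $\hat z$. From (3),

$$Y_j-Y_{j-1}=a_j(H-sI)v_j-w_j . \tag{11}$$

Consequently,

$$Y_j^T\Gamma Y_j-Y_{j-1}^T\Gamma Y_{j-1}=a_jv_j^T(Y_j+Y_{j-1})-w_j^T\Gamma(Y_j+Y_{j-1}).$$

Since consecutive vectors $v_j$ are orthogonal, the first term on the right is $\gamma_{j-1}a_{j-1}a_j-\gamma_ja_ja_{j+1}$. Substituting (11) into the second term proves (9).

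For $j\le K-2$ we have $\gamma_j\le\|J\|\le2$, and hence $|F_j|\le5(a_j^2+a_{j+1}^2)/h$. Now $2a_{2i+1}^2=c_i^2$, while (1) gives $2\lambda a_{2i+2}^2\le3(4c_i^2+4c_{i+1}^2+\varepsilon^2)$. These estimates imply (10). $\square$

Thus $F_j$ is zero in exact arithmetic, and a step without error leaves it unchanged. Once an error has made it of order $\varepsilon$, exact steps cannot bring two consecutive $c_i$ below order $\sqrt\varepsilon$.

**4.2. Return of the eigenvector.** We next show that a component which is well above the rounding level must be large at a nearby step.

LEMMA 4.2. *If $\deg\psi+j\le K-1$, then*

$$|v_j^T\psi(H)v_j-e_j^T\psi(J)e_j|\le8K^4\varepsilon\|\psi\| .$$

*Proof.* By (5), (6), and $v_j^TV=e_j^T(I+U+U^T)$, the left side is at most

$$2|e_j^T\psi(J)Ue_j|+4K^3\varepsilon\|\psi\| .$$

The first term vanishes for $j=0$. For $j\ge1$, let $J_-$ and $E_-$ be the leading sections of order $j$, and let $u_-$ consist of the first $j$ entries of $Ue_j$. Multiply the identity (4) of order $j$ by $(\zeta-J_-)^{-1}$ and take the trace. The commutator drops out, leaving

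$$\gamma_{j-1}e_{j-1}^T(\zeta-J_-)^{-1}u_-=-\operatorname{tr}\big[(\zeta-J_-)^{-1}E_-\big].$$

Let $\rho(\zeta)=e_j^T(\zeta-J)^{-1}e_j$. The first $j$ entries of $(\zeta-J)^{-1}e_j$ form the vector $\gamma_{j-1}\rho(\zeta)(\zeta-J_-)^{-1}e_{j-1}$. Therefore

$$e_j^T(\zeta-J)^{-1}Ue_j=-\rho(\zeta)\operatorname{tr}\big[(\zeta-J_-)^{-1}E_-\big].$$

Multiply by $\psi(\zeta)$ and integrate around both spectra. This gives

$$e_j^T\psi(J)Ue_j=-\sum_{(\theta,x)}\ \sum_{(\theta',x')}(e_j^Tx)^2\,(x'^TE_-x')\,\psi[\theta,\theta'],$$

where the sums run over orthonormal eigenpairs of $J$ and $J_-$, and $\psi[\theta,\theta']$ is a divided difference. As in Lemma 3.2, $|\psi[\theta,\theta']|\le2K^2\|\psi\|$. Also $\sum|x'^TE_-x'|\le\sqrt K\|E\|_F\le K^{3/2}\varepsilon$. The lemma follows. $\square$

LEMMA 4.3. *Let $d=\lceil\log(2/\varepsilon)/(2g_k)\rceil$. If $i+3d<m$ and $|c_i|\ge10^4m^5\varepsilon$, then $|c_l|\ge1/(7\sqrt d)$ for some $l$ with $|l-i|\le2d$.*

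*Proof.* Take $\chi$ from Lemma 3.4, so that $\delta\le\varepsilon$. Put $\psi(t)=\chi(t^2)$ and $\tau=9K^4\varepsilon$. Consider any index $\iota$ with $\iota+2d<m$ and $|c_\iota|\ge\tau$. Lemma 4.2, applied to $\psi^2$, gives

$$\|\psi(J)e_{2\iota+1}\|^2\le\|\chi(A)q_\iota\|^2+32K^4\varepsilon\le4(c_\iota^2+\tau).$$

Now take the component of (5) along $(0,z)$, with $j=2\iota+1$. The entries of $\psi(J)$ vanish more than $2d$ places from the diagonal, so the Cauchy–Schwarz inequality yields

$$(1-\varepsilon)|c_\iota|\le2(c_\iota^2+\tau)^{1/2}\Big(\sum_{|l-\iota|\le d}c_l^2\Big)^{1/2}+4K^3\varepsilon .$$

Here $\varepsilon|c_\iota|+4K^3\varepsilon\le|c_\iota|/4$, and the sum has at most $3d$ terms. Hence

$$\max_{|l-\iota|\le d}|c_l|\ge\frac1{7\sqrt d}\min\Big(1,\frac{|c_\iota|}{\sqrt\tau}\Big). \tag{12}$$

The hypothesis implies $|c_i|\ge7\sqrt d\,\tau$. Since $|c_i|\le1$, it also implies $49d\tau\le1$. So (12) with $\iota=i$ produces an index within $d$ of $i$ whose component is at least $\sqrt\tau$ in modulus. Apply (12) again at that index. $\square$

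**4.3. Effect on the nonseed systems.** To use (8) we must also know that $Z_i^Tq_i$ is not small. This will follow from a quantity that depends only on the exact data,

$$\Omega=\min_{0\le i<m}\ \min_{\chi\text{ monic},\ \deg\chi=i}\ 4^i\,\frac{\|\chi(A)b\|_A}{\|b\|}.$$

It can be exponentially small when the spectrum has wide gaps. Example 1 below has $\Omega\ge1/2-o(1)$.

THEOREM 4.4. *Let $\lambda_1$ be simple, let $b,Ab,\dots,A^mb$ be linearly independent, and take $k=1$ in the definitions of $h$ and $d$. Put*

$$\nu=h\lambda_1^{3/2}(z_1^Tb)^2/\|b\|^2,$$

*and suppose that $0<\varepsilon\le10^{-11}\nu m^{-10}$. Replace $\sigma_0$ by $(1+\varepsilon)\sigma_0$, and perform every other operation exactly. Then*

$$\max_{i\le l\le i+2}\|Z_l^Tz_1\|\ge\frac{\Omega\sqrt{\nu\varepsilon}}{80}\qquad(0\le i\le m-2), \tag{13}$$

$$\max_{|l-i|\le2d+2}\|Z_l^Tz_1\|\ge\frac{\Omega}{28\sqrt d}\qquad(0\le i\le m-3d-2). \tag{14}$$

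*Proof.* The only nonzero local error is $f_1=-\varepsilon Hv_1$, so (E1) and (2) hold. By (9) and (11), $F_0=0$ and $\Gamma Y_0=a_0(v_0-a_0\hat z)$. Also $a_1=sa_0/\gamma_0$ and $v_0^THv_1=\gamma_0$. Therefore (9) gives

$$F_1=a_1f_1^T(\hat z-2a_0v_0)+w_1^T\Gamma w_1=\varepsilon sa_0^2\Big(2-\frac{\lambda_1}{\gamma_0^2}\Big)+w_1^T\Gamma w_1 .$$

The number $\gamma_0^2$ is a Rayleigh quotient of $A$, so it is at least $\lambda_1$. Hence

$$F_1\ge\varepsilon sa_0^2-\varepsilon^2/h\ge\frac{\varepsilon s\,(z_1^Tb)^2}{4\|b\|^2}.$$

All later $F_j$ equal $F_1$. By (10), $c_i^2+c_{i+1}^2\ge\nu\varepsilon/132-\varepsilon^2\ge\nu\varepsilon/200$, and so

$$\max(|c_i|,|c_{i+1}|)\ge\sqrt{\nu\varepsilon}/20\ge10^4m^5\varepsilon . \tag{15}$$

Next, (1) shows that $q_i=S\chi_i(A)b/\|b\|$, where $\chi_i$ has degree $i$ and leading coefficient at least $1/(\gamma_0\cdots\gamma_{2i})$. For every monic $\psi$ of degree $2i+1$,

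$$\gamma_0\cdots\gamma_{2i}=e_{2i+1}^T\psi(J)e_0 .$$

Choosing the monic Chebyshev polynomial for $[-\|J\|,\|J\|]$ bounds this product by $4^{-i}\|J\|^{2i+1}$, which is at most $2\cdot4^{-i}$ by Lemma 3.1. The vector $Z_i^Tq_i$ differs from $q_i$ by a combination of $q_0,\dots,q_{i-1}$, so its polynomial has the same leading coefficient as $\chi_i$. Thus $\|Z_i^Tq_i\|\ge\Omega/2$, and (8) gives

$$\max(\|Z_i^Tz_1\|,\|Z_{i+1}^Tz_1\|)\ge\Omega|c_i|/4 .$$

Combining this with (15) proves (13). Combining it with (15) and Lemma 4.3 proves (14). $\square$

*Remarks.*

1. In Theorem 4.4 the computed directions span exactly the right Krylov subspaces, and Theorem 3.5 applies to the same run. The difference between the two sweeps is due to the order alone.
2. Lemmas 4.1–4.3 hold for arbitrary errors satisfying (E1) and (2). We do not claim (13) and (14) for all such errors; the model includes exact arithmetic, in which the two sweeps agree.

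**5. Examples.** Both examples are consequences of the theorems above. No numerical experiments are reported.

*Example 1.* This example separates the two orders. For small $\varepsilon$ let $L=\log(1/\varepsilon)$, $m=\lceil20L^3\rceil$, and $n=m+2$. Take $\lambda_1=L^{-4}$, and let the other eigenvalues be the $m+1$ Chebyshev zeros of $[a,1]$, where $a=4L^{-4}$. Let $b$ be a unit vector with $(z_1^Tb)^2=1/2$ and with equal weights on the other eigenvectors. Then $g_1,h\ge L^{-2}$, $d\le L^3$, and $\nu\ge L^{-8}/2$.

Let $\omega$ be the arcsine probability measure on $[a,1]$. For monic $\chi$ of degree $i<m$, Gauss–Chebyshev quadrature gives

$$\|\chi(A)b\|_A^2\ge\tfrac12\int(t-a)\chi(t)^2\,d\omega(t)\ge\tfrac14(1-a)^{2i+1}16^{-i}.$$

The last step is the least squares property of $T_{2i+1}$, after the substitution $t=a+(1-a)x^2$. Hence $\Omega\ge\frac12(1-a)^m$, which tends to $1/2$.

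Perturb $\sigma_0$ as in Theorem 4.4. For sufficiently small $\varepsilon$, Theorem 3.5 gives

$$\|Z_lz_1\|=O(L^{11}\varepsilon)\qquad\text{for all }L^3\le l\le m .$$

On the other hand, within $2L^3+2$ steps of every integer $i\in[4L^3,16L^3]$ there is an $l$ with

$$\|Z_l^Tz_1\|\ge\frac1{60L^{3/2}} .$$

The backward sweep removes $z_1$ almost to the level of the error, while the forward sweep repeatedly brings it back.

*Example 2.* Let $A=\operatorname{diag}(1,\dots,n)/n$, a scaled form of the test matrix in [3], and let the seed have all entries equal. Suppose that $N\le n-2$ arbitrary further residuals are to be reduced by a factor $\mathrm{tol}\le1/2$ in the $A^{-1}$-norm. Here $g_k\ge1/(2\sqrt{(k+1)n})$. Apply Theorem 3.6 with $l=N$. A seed run of $O(\sqrt{nN}\log(n/\mathrm{tol}))$ steps and a backward sweep leave $O(\sqrt{n/N}\log(1/\mathrm{tol}))$ steps for each system. This holds whenever $\varepsilon$ is at most a small absolute multiple of $\mathrm{tol}/(n\log(n/\mathrm{tol}))^5$. The total is

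$$O\big(\sqrt{nN}\,\log(n/\mathrm{tol})\big)$$

products with $A$, with no reorthogonalization. The cost of separate CG runs grows linearly in $N$.

**6. Conclusion.** With rounding errors, the product of the seed projections is not symmetric, and its two sides serve different purposes. The usual order solves the seed system, but a single inexact step length can stop it from keeping an eigenvector out of the other systems. The reverse order removes the components of separated simple eigenvalues present in the seed and gives superconvergence, however much conjugacy has been lost.

The powers of $m$ and the constants in our conditions are worst-case estimates and have not been optimized. Theorem 3.5 uses polynomials bounded on the whole spectral interval, so it does not assert the full rate of a reorthogonalized run. We have not treated the block seed method of [3].
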